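# The Exact Price of Composing Approximate Differential Privacy with Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy and short output length each keep an adaptive data analysis statistically valid. Rogers, Roth, Smith and Thakkar showed that the two cannot be mixed freely: an $(\epsilon,\delta)$-differentially private algorithm that runs *after* a short non-private output can reveal the entire dataset. We determine how much such a mixture can reveal, in any order.

Suppose that an $(\epsilon,\delta)$-differentially private mechanism on $n$ independent records is interleaved, over any number of adaptive rounds, with arbitrary computations that leak $r$ nats in total. For polynomially small $\delta$, we prove that the interaction is, in the worst case, as informative as *pure* differential privacy with parameter
$$\theta=\epsilon\cdot\max\{1,\ r/\ln(1/\delta)\}.$$
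Up to a factor arbitrarily close to one and an additive $O(r)$, its worst-case approximate max-information is $nC(\theta)$, where $C(\theta)$ is the per-record capacity of pure $\theta$-differential privacy. The same $\theta$ determines the fraction of a random dataset that can be reconstructed. The bounds also hold for correlated data, whose divergence from a product distribution is charged to $r$. They give $p$-value corrections with the optimal leading exponent, and generalization guarantees for arbitrary mixtures of approximate privacy, short descriptions and sample compression.

## 1 Introduction

A dataset is rarely analyzed only once, and later analyses are usually chosen in light of earlier results. The theory of *adaptive data analysis* looks for conditions on the individual steps that keep the final conclusions valid. Three such conditions are differential privacy [DFH+15b, BNS+16], bounded description length [DFH+15a] and sample compression [CLN+16].

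A real analysis need not keep to one of these. An analyst may select variables without privacy, fit a model privately, check an exact diagnostic and start again. A statistical agency may publish exact totals alongside private tables [AAC+22]. For pure differential privacy and description length, max-information accounts for such mixtures in any order [DFH+15a]. For approximate differential privacy, which is the variant most often used, that accounting fails [RRST16]. This paper gives the rule that replaces it.

### 1.1 Post-Selection Testing and Max-Information

We measure information in nats. For jointly distributed $X$ and $W$, let $X\otimes W$ be a pair of independent variables with the same marginals.

**Definition 1.1 (Approximate max-information [DFH+15a]).** We write $I^\beta_\infty(X;W)\le k$ if every event $O$ satisfies
$$\Pr[(X,W)\in O]\le e^k\Pr[X\otimes W\in O]+\beta .$$

Take $X$ to be the dataset and $W$ to be everything the analyst has seen. Rogers et al. [RRST16] observed that a hypothesis test selected from $W$ has false discovery probability at most $\alpha$ if it rejects only at $p$-values below $(\alpha-\beta)e^{-k}$. A bound on $k$ is therefore a correction for selection that applies to every test.

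### 1.2 The Order of Composition

The same paper proved a positive and a negative result about approximate privacy.

**Theorem 1.2 ([RRST16], informal).**

1. On independent records, an $(\epsilon,\delta)$-differentially private algorithm has $\beta$-approximate max-information $O(n\epsilon^2+n\sqrt{\delta/\epsilon})$, where $\beta=e^{-\epsilon^2n}+O(n\sqrt{\delta/\epsilon})$.
2. There are an algorithm $\mathcal A$ with $O(\log(1/\delta)\log(n)/\epsilon)$ output bits and $(\epsilon,\delta)$-differentially private algorithms $\mathcal B(\cdot,a)$ such that, for every $x\in\{0,1\}^n$, we have $\mathcal B(x,\mathcal A(x))=x$ with probability at least $1-\delta$.

So the private computation is safe if it comes first. When it follows $r$ nats of leakage, one can guess the leaked message and apply part 1. This multiplies the failure probability by $e^r$, and gives nothing once $r>\ln(1/\delta)$. We know of no earlier general bound beyond that point. The attack in part 2 uses a message longer by a factor of $\log(n)/\epsilon$. That factor exceeds $\sqrt n$ at $\epsilon=1/\sqrt n$, the privacy level at which $p$-value corrections are of constant size.

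### 1.3 Our Results

Throughout the paper,
$$\theta=\epsilon\max\Big\{1,\frac r{\ln(1/\delta)}\Big\},\qquad C(\theta)=\frac{\theta}{1-e^{-\theta}}-1-\ln\frac{\theta}{1-e^{-\theta}}. \tag{1}$$
The function $C(\theta)$ is the largest KL divergence between two distributions whose log-likelihood ratio lies in an interval of length $\theta$ [DDR20]. It is the information that pure $\theta$-differential privacy can reveal per independent record. It is asymptotic to $\theta^2/8$ as $\theta\to0$, and to $\theta$ as $\theta\to\infty$.

**Theorems 3.1 and 4.1 (informal).** *Fix $\kappa>0$ and let $\delta$ be polynomially small. On $n$ independent records, every interleaving of an $(\epsilon,\delta)$-differentially private mechanism with $r$ nats of leakage satisfies*
$$I^\beta_\infty(X;W)\le(1+\kappa)\,nC(\theta)+O_\kappa\big(r+\ln(1/\beta)\big).$$
*Conversely, one leaked message followed by one private algorithm can achieve*
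$$I^{1/2}_\infty(X;W)\ge(1-\kappa)\,nC(\theta)-O_\kappa(r).$$

The upper bound does not depend on the number of rounds, the data domain or the output space. The private mechanism may keep secret state. The leakage may come from any algorithms of bounded max-information. Since the leakage alone can reveal $r-O(1)$ nats, the worst case at constant $\beta$ and $r\ge2$ is
$$\Theta\big(r+n\min\{\theta^2,\theta\}\big).$$

The parameter $\theta$ also governs reconstruction.

**Theorems 3.2 and 4.1 (informal).** *If the data are $n\gg\ln(1/\delta)/\epsilon$ uniform bits, then the largest fraction of them that such an interaction can recover is essentially $e^\theta/(1+e^\theta)$. This is the accuracy of randomized response with parameter $\theta$.*

The proof of the upper bound replaces the given analyst by an extremal one, who overfits as much as possible subject to a penalty for looking at the data. The first-order conditions of that optimization show that the extremal analyst is itself stable, with parameter about $\theta$. Its information can then be bounded one record at a time. The lower bound uses random list-decodable codes.

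#### 1.3.1 Further Interpretation

*Three regimes.* The first $\ln(1/\delta)$ nats of leakage cost only an additive term. After that, the effective privacy parameter grows linearly in $r$. It becomes constant at $r\approx t:=\ln(1/\delta)/\epsilon$, and $O(t)$ nats suffice to recover 99% of the data when $n\gg t$. Exact reconstruction requires $r=\Omega(t\log(n/t))$. So the message length in Theorem 1.2 is optimal up to a constant when $t\le n^{0.99}$ and $\delta$ is polynomially small.

*Testing.* At $\epsilon=1/\sqrt n$ and $r\le t$, the optimal $p$-value correction factor is $\exp(\Theta(r+r^2/\ln^2(1/\delta)))$. Additive accounting is thus correct, up to constants, until $r$ is of order $\ln^2(1/\delta)$, and wrong after that.

*Correlated data.* A distribution whose density against a product distribution is at most $e^r$ counts as $r$ nats of leakage. Our theorems therefore give a tight bound for non-product inputs in terms of their divergence from independence.

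*Compression.* Revealing a chosen record can have unbounded max-information. Appendix B shows that, for statistical queries, it can still be charged only $\ln(2n)$ nats. All three conditions from the opening paragraph can thus be combined in any order.

*Limits.* We do not determine the coefficient of the additive $r$ term, and our attack is not computationally efficient. The leakage may depend on the data and the transcript, but not on the secret coins of the private mechanism. This restriction is necessary. A mechanism that hands over the dataset to anyone who guesses a random password from $\lceil1/\delta\rceil$ possibilities, in one attempt, is $(0,\delta)$-private.

### 1.4 Other Related Work

De [De12] showed that approximately private algorithms can reveal a great deal about data supported on an error-correcting code. Rogers et al. [RRST16] had the idea of using a short message to name a code containing the data. Our lower bound builds on both.

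Part 1 of Theorem 1.2 underlies the reduction from privacy to replicability in [BGH+23]. Further information bounds for private algorithms run on their own appear in [BS16, LCZ26]. Steinke, Nasr and Jagielski [SNJ23] bound the number of independent bits that can be guessed from a private output, which is the leakage-free counterpart of Theorem 3.2.

Maximal leakage composes adaptively [EGI19], but approximate privacy does not bound it. Conditional mutual information [SZ20] covers both privacy and compression, and we use its supersample device in Appendix B. Post hoc generalization by itself does not compose [NSS+18]. Kontorovich, Sadigurschi and Stemmer [KSS22] treat correlated data under a different measure of dependence. Ligett, Peale and Reingold [LPR20] study a definition of privacy conditioned on leakage.

## 2 Preliminaries

Data domains and message alphabets are finite, and no bound depends on their sizes. Two datasets in $\mathcal X^n$ are *neighbors* if they differ in at most one entry. We write $z_+=\max\{z,0\}$.

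An analyst and a mechanism exchange finitely many messages, producing a transcript $w=(a_1,y_1,a_2,y_2,\dots)$. Let $f_w(x)$ be the probability that the mechanism, holding $x$, replies $y_1,y_2,\dots$ when it is sent $a_1,a_2,\dots$.

A *strategy* chooses each $a_j$ at random as a function of the earlier messages. We identify it with the vector $\sigma$, where $\sigma_w$ is the probability that it sends $a_1,a_2,\dots$ when it receives $y_1,y_2,\dots$. The set $\Sigma$ of these vectors is compact. It is also convex, because a random choice between two strategies is a strategy. This representation is the sequence form of game theory [vS96]. The transcript has law $\sigma_wf_w(x)$, so
$$\sum_w\sigma_wf_w(x)=1\qquad\text{for all }\sigma\in\Sigma. \tag{2}$$

**Definition 2.1 (Differential privacy [DMNS06, DKM+06]).** The mechanism is $(\epsilon,\delta)$-differentially private if, for all $\sigma\in\Sigma$ and all neighbors $x,x'$,
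$$\sum_w\sigma_w\big(f_w(x')-e^\epsilon f_w(x)\big)_+\le\delta. \tag{3}$$

This is the usual requirement that the transcript be private against every strategy. An adaptively chosen sequence of private algorithms is one such mechanism, with $(\epsilon,\delta)$ given by a composition theorem such as that of [DRV10].

Our analysts also look at the data. An *analyst* is a map $x\mapsto h(x)\in\Sigma$. Its messages record both its queries and the results of its non-private computations. If $X\sim\mu$, the pair $(X,W)$ has law
$$R(x,w)=\mu(x)h_w(x)f_w(x).$$

**Definition 2.2 (Leakage).** The interaction has *leakage $(r,\beta_0)$* relative to a product distribution $P$ if there is a strategy $q\in\Sigma$, not depending on $x$, such that the law $R^\circ(x,w)=P(x)q_wf_w(x)$ satisfies $R(O)\le e^rR^\circ(O)+\beta_0$ for every event $O$.

Leakage adds up over the non-private steps, wherever they occur.

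**Lemma 2.3.** *Suppose that $\mu(O)\le e^{r_0}P(O)+b_0$ for all $O$. Suppose also that each $a_j$ is computed from the data and the earlier messages with fresh coins, and that for each value of the earlier messages one of the following holds:*

1. *$a_j$ takes at most $e^{r_j}$ values;*
2. *$I^{b_j}_\infty(X;a_j)\le r_j$ for every distribution of $X$.*

*Then the interaction has leakage $(\sum_{j\ge0}r_j,\sum_{j\ge0}b_j)$.*

*Proof.* Let $h_j$ be the law of $a_j$ given the data and the earlier messages. In case 1, let $q_j$ be uniform on the possible values. In case 2, let $q_j$ be the law of $a_j$ under $R$ given only the earlier messages. These kernels define $q$.

Put $v_0=e^{r_0}P(X)/\mu(X)$ and $v_j=e^{r_j}q_j(a_j)/h_j(a_j)$. The hypotheses give $\mathbb E_R(1-v_j)_+\le b_j$ for each $j$. With $r=\sum_jr_j$,
$$\max_O\big(R(O)-e^rR^\circ(O)\big)=\mathbb E_R\Big(1-\prod_jv_j\Big)_+\le\sum_j\mathbb E_R(1-v_j)_+\le\sum_jb_j.\qquad\square$$

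A query chosen from the earlier messages alone has $r_j=b_j=0$.

We write $\ell=\ln(1/\delta)$ and $t=\ell/\epsilon$. Each theorem has an accuracy parameter $\kappa\in(0,1)$ and a sufficiently large constant $c=c(\kappa)$, and assumes
$$0<\epsilon\le1,\qquad0<\beta\le\tfrac12,\qquad r\ge1,\qquad0<\delta\le\Big(\frac{\beta\epsilon}{nr}\Big)^c. \tag{A}$$
Some condition of this kind is needed, since a $(0,\delta)$-private algorithm can publish a record with probability about $n\delta$. Because $\beta\epsilon/(nr)\le1/2$, increasing $c$ absorbs any constant that depends only on $\kappa$. In particular we take $\ell\ge1$.

## 3 Max-Information for $(\epsilon,\delta)$-Differential Privacy with Leakage

**Theorem 3.1.** *For every $\kappa\in(0,1)$ there is a constant $c$ such that the following holds under (A). If the mechanism is $(\epsilon,\delta)$-differentially private and the interaction has leakage $(r,\beta_0)$, then*
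$$I_\infty^{\beta_0+\beta}(X;W)\le(1+\kappa)\,nC(\theta)+c\big(r+\ln(1/\beta)\big).$$

**Theorem 3.2.** *In the same setting, suppose that $P$ is uniform on $\{0,1\}^n$, and let $\hat x(W)\in\{0,1\}^n$ be any function of the transcript. With probability at least $1-\beta_0-\beta$, the guess $\hat x(W)$ differs from $X$ in at least*
$$\frac n{1+e^{(1+\kappa)\theta}}-ct$$
*positions.*

The proofs share their first two steps. Claim 3.3 bounds the probability of failure by the value $\rho$ of an optimization problem over strategies. Claims 3.4 and 3.5 show that, unless $\rho$ is tiny, the optimizer defines a joint law that is stable and yet concentrates near the failure event. Section 3.3 shows that no such law exists.

We may assume $\kappa\le1/2$, and it suffices to prove the theorems with $1+O(\kappa)$ in place of $1+\kappa$. Set
$$K=(1+\kappa)\max\{1,r/\ell\},\qquad\lambda=\frac1K,\qquad\xi=\frac1{K-1},$$
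$$\theta_+=K(1+\kappa)^2\epsilon=(1+\kappa)^3\theta,\qquad\delta'=\frac{2\delta}{\kappa\epsilon}.$$
Since $r/K\le\ell/(1+\kappa)$, we have
$$1+\kappa\le K\le2r\qquad\text{and}\qquad e^{r/K}\delta\le\delta^{\kappa/2}. \tag{4}$$

Let $P$ and $q$ be as in Definition 2.2. Unless stated otherwise, datasets range over the support of $P$, and $\mathbb E$ is expectation under $P$. Put $\bar f_w=\mathbb Ef_w$. The measure $\tilde R=\min\{R,e^rR^\circ\}$ has total mass at least $1-\beta_0$.

### 3.1 The Extremal Analyst

We use a smoothed indicator $U$ of the failure event, with a threshold $m$ to be chosen later. For Theorems 3.1 and 3.2 respectively, it is
$$U_w(x)=\min\Big\{1,\frac{f_w(x)}{e^m\bar f_w}\Big\}^{\kappa}\qquad\text{or}\qquad U_w(x)=\min\big\{1,e^{\kappa\epsilon(\mathrm{agr}_w(x)-m)}\big\}. \tag{5}$$
Here $\mathrm{agr}_w(x)$ is the number of positions where $\hat x(w)$ agrees with $x$. The first expression is taken to be $0$ if $\bar f_w=0$. Define
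$$G_w(x)=f_w(x)U_w(x),\qquad N(x)=\max_{\sigma\in\Sigma}\sum_wG_w(x)\,\sigma_w^{1-\lambda}q_w^\lambda,\qquad\rho=(\mathbb EN^K)^{1/K}.$$
The factor $(q_w/\sigma_w)^\lambda$ penalizes a strategy for departing from $q$. It is the tilting familiar from Rényi divergence.

**Claim 3.3.** $\tilde R(U=1)\le e^{r/K}\rho$.

*Proof.* Pointwise,
$$\tilde R\le R^{1-\lambda}(e^rR^\circ)^\lambda=e^{\lambda r}\mu^{1-\lambda}P^\lambda\,f\,h^{1-\lambda}q^\lambda .$$
Where $U=1$ we have $f=G$. Since $h(x)\in\Sigma$, summing over $w$ gives
$$\tilde R(U=1)\le e^{\lambda r}\sum_x\mu(x)^{1-\lambda}P(x)^\lambda N(x).$$
By Hölder's inequality the sum is at most $\rho$. $\square$

It remains to bound $\rho$. For this purpose we may assume that all $f_w(x)$ and $q_w$ are positive. Indeed, mix the mechanism with one that replies uniformly at random, and mix $q$ with the uniform strategy. This preserves (2) and (3), which are the only properties of $f$ that we use. Moreover $\rho$ is continuous in $(f,q)$; at $\bar f_w=0$ this follows from $0\le G_w\le f_w$. Our bounds on $\rho$ will not depend on $f$ or $q$, so they hold in the limit.

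Let $\sigma(x)$ attain the maximum that defines $N(x)$. All its entries are positive, since otherwise moving toward $q$ would increase the objective at an infinite rate. Define
$$J_w(x)=N(x)^{K-1}G_w(x)\,\sigma_w(x)^{1-\lambda}q_w^\lambda,\qquad\varphi_w(x)=K\ln G_w(x).$$
Then $\sum_wJ_w(x)=N(x)^K$. Hence $P(x)J_w(x)/\rho^K$ is a probability distribution, which we call the *tilted law*. By Jensen's inequality,
$$\mathbb EN^{K-1}\le\rho^{K-1}. \tag{6}$$

**Claim 3.4.**

(a) *For all neighbors $x,x'$,*
$$\sum_wJ_w(x')\,\mathbf 1\{\varphi_w(x')>\varphi_w(x)+\theta_+\}\le\delta'N(x')^{K-1}.$$

(b) *For every $u>0$, the tilted law gives the event $\{U\le u\}$ probability at most $u/\rho$.*

*Proof.* Let $\tilde\sigma(x)=(1-\lambda)\sigma(x)+\lambda q$, which lies in $\Sigma$. The AM–GM inequality gives
$$J_w(x)\le N(x)^{K-1}G_w(x)\tilde\sigma_w(x). \tag{7}$$

(a) Suppose that $f_w(x')\le e^{(1+\kappa)\epsilon}f_w(x)$. For either choice in (5), we then have $U_w(x')\le e^{\kappa(1+\kappa)\epsilon}U_w(x)$, and so $\varphi_w(x')\le\varphi_w(x)+\theta_+$. Every $w$ counted in the sum therefore has $f_w(x')>e^{(1+\kappa)\epsilon}f_w(x)$. For such $w$,
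$$f_w(x')-e^\epsilon f_w(x)\ge(1-e^{-\kappa\epsilon})f_w(x')\ge\tfrac{\kappa\epsilon}2G_w(x').$$
Now apply (7) at $x'$, and (3) with the strategy $\tilde\sigma(x')$.

(b) By (7) and (2), the probability is at most $u\,\mathbb EN^{K-1}/\rho^K$. Apply (6). $\square$

The next claim is the stability property of the extremal analyst. It uses only the convexity of $\Sigma$, which is why the number of rounds does not matter.

**Claim 3.5.** *For datasets $x,x'$, let*
$$\Delta_w(x,x')=\ln\frac{J_w(x')}{J_w(x)}-\big(\varphi_w(x')-\varphi_w(x)\big).$$
*Then*
$$\sum_wJ_w(x')\,e^{\xi\Delta_w(x,x')}\le\sum_wJ_w(x').$$

*Proof.* At $\sigma(x)$, the derivative of the objective in the direction $\sigma(x')-\sigma(x)$ is at most zero. That is,
$$\sum_wJ_w(x)\frac{\sigma_w(x')}{\sigma_w(x)}\le N(x)^K.$$
Multiply both sides by $N(x')^K/N(x)^K$. The right side becomes $\sum_wJ_w(x')$.

Since $1/(1-\lambda)=1+\xi=K\xi$, the definition of $J$ gives $N^K\sigma_w=\big(J_w/(G_wq_w^\lambda)\big)^{1+\xi}$. The term indexed by $w$ on the left therefore becomes
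$$J_w(x)\Big(\frac{J_w(x')}{J_w(x)}\Big)^{1+\xi}\Big(\frac{G_w(x)}{G_w(x')}\Big)^{K\xi}=J_w(x')e^{\xi\Delta_w(x,x')}.\qquad\square$$

### 3.2 The Information in One Record

Events of probability $\delta$ can carry unbounded entropy, so we use a bounded substitute. For $\gamma\in(0,1]$ and $F\ge0$, let
$$\langle F\rangle=\big(\mathbb EF^{1/(1+\gamma)}\big)^{1+\gamma},\qquad H(F)=\mathbb EF-\langle F\rangle .$$
Like entropy, $H$ is subadditive over independent coordinates (Theorem A.1). The next lemma bounds the contribution of one coordinate by the quantities that Claims 3.4 and 3.5 control.

**Lemma 3.6.** *Let $Z,Z'$ be independent with a common law $\pi$ of full support on a finite set. Let $F>0$ and $\varphi$ be real functions on that set, and put*
$$A=\mathbb E\Big[F(Z')\Big(\frac{F(Z')}{F(Z)}\Big)^{\xi}e^{-\xi(\varphi(Z')-\varphi(Z))}\Big],\qquad b=\mathbb E\big[F(Z')\,\mathbf 1\{\varphi(Z')>\varphi(Z)+\theta_+\}\big].$$
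*With $\Lambda=(1+\xi)(1+1/\xi)$, we have for every $\zeta\in(0,1)$ that*
$$H(F)\le\gamma\Big(C(\theta_+)\,\mathbb EF+\frac{A-\mathbb EF}\xi\Big)+\Lambda\Big(\zeta\,\mathbb EF+\frac b\zeta\Big).$$

*Proof.* By homogeneity assume $\mathbb EF=1$, and let $Q$ be the distribution with density $F$ against $\pi$. Adding a constant to $\varphi$ changes nothing, so we may assume
$$\pi(\varphi<0)<\zeta\le\pi(\varphi\le0).$$
Put $s_0=\pi(\varphi<0)$ and $s_1=Q(\varphi>\theta_+)$. Then $s_0\le\zeta$ and $s_1\le b/\zeta$, and both are less than $1$.

Let $\pi'$ be $\pi$ conditioned on $\varphi\ge0$, and let $Q'$ be $Q$ conditioned on $\varphi\le\theta_+$. Let $\psi$ be $\varphi$ clipped to $[0,\theta_+]$. Then $\varphi\le\psi$ on the support of $Q'$, and $\varphi\ge\psi$ on the support of $\pi'$. Hence
$$A=\mathbb E_Q[F^\xi e^{-\xi\varphi}]\;\mathbb E_\pi[F^{-\xi}e^{\xi\varphi}]\ge(1-s_1)(1-s_0)\,\mathbb E_{Q'}[F^\xi e^{-\xi\psi}]\;\mathbb E_{\pi'}[F^{-\xi}e^{\xi\psi}].$$
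On the respective supports, $F=(1-s_1)\,dQ'/d\pi$ and $1/F=(1-s_0)\,d\pi'/dQ$. Write
$$a=\big((1-s_0)(1-s_1)\big)^{1+\xi},\qquad D=\mathrm{KL}(Q'\|\pi).$$
Jensen's inequality gives
$$A\ge a\exp\Big(\xi\big(D-\mathbb E_{Q'}\psi+\mathrm{KL}(\pi'\|Q)+\mathbb E_{\pi'}\psi\big)\Big).$$

The conditioning that defines $Q'$ removes only points where $\psi=\theta_+$, so $\mathbb E_{Q'}\psi\le\mathbb E_Q\psi$. The Gibbs variational inequality gives $\mathrm{KL}(\pi'\|Q)+\mathbb E_{\pi'}\psi\ge-\ln\mathbb E_Qe^{-\psi}$. Lemma A.2(1) gives $\mathbb E_Q\psi+\ln\mathbb E_Qe^{-\psi}\le C(\theta_+)$. Together these yield
$$A\ge a\,e^{\xi(D-C(\theta_+))}\ge a\big(1+\xi(D-C(\theta_+))\big).$$
Since $a\le1$, it follows that
$$aD\le C(\theta_+)+\frac{A-1}\xi+\frac{1-a}\xi. \tag{8}$$

By Jensen's inequality again,
$$\langle dQ'/d\pi\rangle=\Big(\mathbb E_{Q'}(dQ'/d\pi)^{-\gamma/(1+\gamma)}\Big)^{1+\gamma}\ge e^{-\gamma D}.$$
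Thus $\langle F\rangle\ge(1-s_1)e^{-\gamma D}\ge a-\gamma aD$. Combining this with (8),
$$H(F)\le\gamma\Big(C(\theta_+)+\frac{A-1}\xi\Big)+(1-a)\Big(1+\frac\gamma\xi\Big).$$
Finally, $\gamma\le1$ and $1-a\le(1+\xi)(s_0+s_1)$. $\square$

### 3.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Use the first function in (5), with
$$m_1=(1+2\kappa)nC(\theta_+)+1,\qquad m=m_1+\frac1\kappa\Big(r+\ln\frac{1728}{\kappa^4\beta}\Big).$$
Set $\gamma=\kappa/m_1$ and $\zeta=\kappa^2/(6n\Lambda)$. We estimate $\rho^{-K}\sum_wH(J_w)$ from both sides.

*Upper estimate.* Fix a coordinate $i$ and the values of all other coordinates. Apply Lemma 3.6 to $J_w$ and $\varphi_w$, viewed as functions of $x_i$, and sum over $w$. By Claim 3.5, the terms $A-\mathbb EF$ have a sum of at most zero. By Claim 3.4(a), the terms $b$ sum to at most $\delta'$ times the average of $N^{K-1}$ over $x_i$.

Now average over the other coordinates and sum over $i$. Theorem A.1 and (6) give
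$$\rho^{-K}\sum_wH(J_w)\le\gamma nC(\theta_+)+n\Lambda\Big(\zeta+\frac{\delta'}{\zeta\rho}\Big)\le\kappa-\kappa^2+\frac{\kappa^2}6+\frac{n\Lambda\delta'}{\zeta\rho}. \tag{9}$$
The last step uses $1/(1+2\kappa)\le1-\kappa$, which holds for $\kappa\le1/2$.

*Lower estimate.* Let $B_w=\{x:f_w(x)>e^{m_1}\bar f_w\}$. Markov's inequality gives $P(B_w)\le e^{-m_1}$. Let $\tau_w=\mathbb E[J_w\mathbf 1_{B_w^c}]/\mathbb EJ_w$. Applying Hölder's inequality on $B_w$ and on its complement,
$$\frac{\langle J_w\rangle}{\mathbb EJ_w}\le\Big(e^{-\gamma m_1/(1+\gamma)}+\tau_w^{1/(1+\gamma)}\Big)^{1+\gamma}\le e^{-\kappa}+4\sqrt{\tau_w}.$$
Here we used $(y+z)^{1+\gamma}\le y^{1+\gamma}+4z$ for $y,z\in[0,1]$.

Outside $B_w$ we have $U_w\le e^{-\kappa(m-m_1)}$. By Claim 3.4(b), the mean of $\tau_w$ under the tilted law is at most $\tau:=e^{-\kappa(m-m_1)}/\rho$. By concavity of the square root,
$$\rho^{-K}\sum_wH(J_w)\ge1-e^{-\kappa}-4\sqrt\tau\ge\kappa-\frac{\kappa^2}2-4\sqrt\tau. \tag{10}$$

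*Bounding $\rho$.* By (9) and (10), at least one of $n\Lambda\delta'/(\zeta\rho)$ and $4\sqrt\tau$ is at least $\kappa^2/6$. Since $\Lambda=K^2/(K-1)\le2K/\kappa$, this gives
$$\rho\le\max\Big\{\frac{288\,n^2K^2\delta}{\kappa^7\epsilon},\ \frac{576}{\kappa^4}e^{-\kappa(m-m_1)}\Big\}.$$
After multiplication by $e^{r/K}$, both terms are at most $\beta/3$. For the first this follows from (4) and (A), and for the second from the choice of $m$. Claim 3.3 now gives
$$\tilde R\big(f_w(x)>e^m\bar f_w\big)\le\beta/3. \tag{11}$$

*Conclusion.* By (2), $\nu(w)=q_w\bar f_w$ is a probability distribution. Let $R_W$ be the law of $W$. Each of the events
$$\{P(x)>3\mu(x)/\beta\}\qquad\text{and}\qquad\{\nu(w)>3R_W(w)/\beta\}$$
has $R$-probability at most $\beta/3$. Remove these two events and the event in (11) from $\tilde R$. What remains is a measure $\hat R\le R$ of mass at least $1-\beta_0-\beta$, and
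$$\hat R(x,w)\le e^{r+m}P(x)\nu(w)\le e^{r+m}(3/\beta)^2\mu(x)R_W(w).$$
Hence $I_\infty^{\beta_0+\beta}(X;W)\le r+m+2\ln(3/\beta)$. Lemma A.2(2) gives $C(\theta_+)\le(1+\kappa)^6C(\theta)$, and the theorem follows. $\square$

*Proof of Theorem 3.2.* Use the second function in (5), with
$$u_+=\frac{e^{\theta_+}}{1+e^{\theta_+}},\qquad m_1=nu_++1,\qquad m=m_1+\frac t\kappa .$$
Let $x,x'$ differ in position $i$. Abbreviate $J=J_w(x)$, $J'=J_w(x')$ and $\Delta=\Delta_w(x,x')$, and put
$$T_w=\frac{J'(e^{\xi\Delta}-1)+J(e^{-\xi\Delta}-1)}\xi .$$
Claim 3.5, applied in both directions, gives $\sum_wT_w\le0$. Let $y_0=\tanh(\theta_+/2)=2u_+-1$, and define
$$V_w=\sinh(\theta_+)\big(|J'-J|-y_0(J+J')\big).$$
We compare $V_w$ with $T_w$ in two cases.

*Case 1: $|\varphi_w(x')-\varphi_w(x)|\le\theta_+$.* Write $y=|J'-J|/(J+J')$, so that $|\ln(J'/J)|=2\operatorname{artanh}y$. Then
$$T_w\ge(J'-J)\Delta\ge(J+J')\,y\,(2\operatorname{artanh}y-\theta_+).$$
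The function $y\mapsto y(2\operatorname{artanh}y-\theta_+)$ is convex on $[0,1)$. It vanishes at $y_0$, where its slope is $\sinh\theta_+$. Hence $V_w\le T_w$.

*Case 2: $\varphi_w(x')>\varphi_w(x)+\theta_+$.* Here
$$T_w\ge-J'/\xi-J\Delta\ge-J'/\xi+J\ln(J/J')\ge J-KJ'.$$
Also $V_w\le J+J'$, because $(1-y_0)\sinh\theta_+=1-e^{-\theta_+}$. Hence $V_w\le T_w+(K+1)J'$. The case with $x$ and $x'$ exchanged is symmetric.

Summing over $w$ and using Claim 3.4(a),
$$\sum_wV_w\le(K+1)\delta'\big(N(x)^{K-1}+N(x')^{K-1}\big).$$
Under the tilted law, the probability that bit $i$ is guessed correctly is at most
$$\rho^{-K}\,\mathbb E\sum_w\frac{J+J'+|J'-J|}4\le u_++\frac{(K+1)\delta'}{2\rho\sinh\theta_+}\le u_++\frac{\delta'}{\epsilon\rho}.$$
Here the expectation is over the other $n-1$ bits, and we used (6) and $\sinh\theta_+\ge K\epsilon$. So the tilted mean of $\mathrm{agr}$ is at most $m_1-1+n\delta'/(\epsilon\rho)$.

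On the other hand, $\mathrm{agr}<m_1$ implies $U\le\delta$. By Claim 3.4(b), the same mean is at least $m_1(1-\delta/\rho)$. Since $m_1\le2n$, comparing the two bounds gives
$$\rho\le2n\delta+n\delta'/\epsilon .$$
By (4) and (A), $e^{r/K}\rho\le\beta$. Claim 3.3 then gives $R(\mathrm{agr}\ge m)\le\beta_0+\beta$, which proves the theorem. $\square$

## 4 A Matching Lower Bound

One round of leakage suffices to match both upper bounds.

**Theorem 4.1.** *For every $\kappa\in(0,1)$ there is a constant $c$ such that the following holds under (A). In each part, $X$ is uniform on $\mathcal X^n$, the algorithm $\mathcal A$ has at most $e^r$ outputs, every $\mathcal B(\cdot,a)$ is $(\epsilon,\delta)$-differentially private, and $Y=\mathcal B(X,\mathcal A(X))$.*

1. *There are $\mathcal X,\mathcal A,\mathcal B$ such that $I^{1/2}_\infty(X;Y)\ge(1-\kappa)nC(\theta)-cr$. Moreover, with probability at least $0.9$, the output $Y$ names a test of the true null hypothesis whose $p$-value is at most $e^{cr-(1-\kappa)nC(\theta)}$.*
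2. *For $\mathcal X=\{0,1\}$, there are $\mathcal A,\mathcal B$ such that, with probability at least $0.9$, the output $Y$ is a string that differs from $X$ in at most $n/(1+e^{(1-\kappa)\theta})+ct$ positions.*

As in [RRST16], the leaked message names a code and the private algorithm decodes. We make two changes. First, the dataset only has to correlate with a codeword, which allows a much shorter message. Second, we use list decoding, as in the random coding argument of [Eli91], because unique decoding would cost this construction a factor of two in $\theta$.

### 4.1 Preliminaries for Codes

Let $\mathcal X=\{1,\dots,D\}$, let $1\le d<D$, and put $p=d/D$. A *codeword* is a sequence $y=(y_1,\dots,y_n)$ of $d$-element subsets of $\mathcal X$. Its *score* on $x$ is
$$\mathrm{sc}(x,y)=|\{i:x_i\in y_i\}|.$$
Changing one record changes the score by at most one. If one argument is fixed and the other is uniform, the score has law $\mathrm{Bin}(n,p)$. Write $\theta_-=(1-\kappa)\theta$.

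**Lemma 4.2.** *Assume (A) and $D\le4ne^r$. Let $u\in[1/2,1)$ satisfy*
$$\frac u{1-u}\le e^{\theta_-}\frac p{1-p}.$$
*Then there are $\mathcal A,\mathcal B$ as in Theorem 4.1 such that, with probability at least $0.9$, the output $Y$ is a codeword with $\mathrm{sc}(X,Y)\ge un-cr/\theta$.*

*Proof.* Suppose first that $r<\ell$, so that $\theta=\epsilon$. No leakage is needed. Let $\mathcal B$ draw each $y_i$ independently with probability proportional to $e^{\epsilon\mathbf 1\{x_i\in y_i\}}$. This is the subset selection mechanism [YB18], and it is $(\epsilon,0)$-private.

The score is $\mathrm{Bin}(n,u')$, where the odds of $u'$ are at least $e^{\kappa\epsilon}$ times the odds of $u$. Therefore
$$\mathbb Ee^{-\kappa\epsilon\,\mathrm{sc}}\le(1-u+ue^{\kappa\epsilon})^{-n}\le e^{-\kappa\epsilon un}.$$
By Markov's inequality, the score falls below $un-3/(\kappa\epsilon)$ with probability at most $e^{-3}<0.1$.

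From now on let $r\ge\ell$, so that $\theta t=r$.

*Weights.* Put
$$\kappa'=\kappa/16,\qquad\epsilon_1=(1-4\kappa')\epsilon,\qquad L=\lceil n\ln D+r+5\rceil .$$
Define $\omega(s)=0$ for integers $s\le0$, and $\omega(1)=\delta/L$. For $s\ge1$, let
$$\omega(s+1)=\begin{cases}e^{\epsilon_1}\omega(s)&\text{if }\omega(s)<\kappa'/L,\\ e^{\kappa'\epsilon}\omega(s)&\text{otherwise.}\end{cases}$$
Let $s^*$ be the least $s$ with $\omega(s)\ge20$. Since $L$ is polynomial in $n$ and $r$, condition (A) gives
$$s^*\le3+\frac\ell{\epsilon_1}+\frac{\ln(20L/\kappa')}{\kappa'\epsilon}\le\Big(1+\frac\kappa2\Big)t.$$
Hence $\theta_-s^*\le(1-\kappa/2)r$. Set $T=\lceil105\,s^*e^{\theta_-s^*}\rceil$. Since $s^*\le2r/\epsilon$ and $e^{\kappa r/2}\ge\delta^{-\kappa/2}$, condition (A) also gives $10T\le e^r$.

*Codebooks.* Let $k=\lceil un\rceil$. Say that a codeword is *listed* for $x$ if its score exceeds $k-s^*$, and that it *covers* $x$ if its score is at least $k$. Let $\pi_0$ and $\pi_1$ be the probabilities of these two events for a uniform codeword.

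For $0\le j<k$,
$$\frac{\Pr[\mathrm{Bin}(n,p)=j+1]}{\Pr[\mathrm{Bin}(n,p)=j]}=\frac{n-j}{j+1}\cdot\frac p{1-p}\ge e^{-\theta_-}\frac{un}{un+1}.$$
Also $(1+1/(un))^k\le e^3<21$, because $un\ge1/2$. Summing over the fewer than $s^*$ listed scores below $k$, we get
$$\pi_0\le21\,s^*e^{\theta_-s^*}\pi_1. \tag{12}$$

Draw $T$ codebooks, each of $M=\lceil1/\pi_0\rceil$ independent uniform codewords. For a fixed dataset and codebook, the number of listed codewords is binomial with mean at most $2$. By the exponential Markov inequality, it exceeds $L$ with probability at most $e^{4-L}$. A union bound over the at most $D^ne^r$ pairs shows that all lists have size at most $L$, except with probability $e^{-1}$.

By (12), a fixed dataset is covered by no codeword with probability at most $e^{-TM\pi_1}\le e^{-5}$. So more than 2% of the datasets are uncovered with probability at most $50e^{-5}$. Since $e^{-1}+50e^{-5}<1$, we can fix codebooks for which every list has size at most $L$ and at least 98% of the datasets are covered.

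> **Algorithm $\mathcal A(x)$.** Return the index of a codebook containing a codeword that covers $x$, or $1$ if there is none.
>
> **Algorithm $\mathcal B(x,a)$.** Give each codeword $y$ of codebook $a$ the weight $\omega(\mathrm{sc}(x,y)-k+s^*)$, and give $\bot$ the weight $1$. Return one of these outcomes with probability proportional to its weight.

Algorithm $\mathcal B$ is an exponential mechanism [MT07] on a short list, in the spirit of the choosing mechanism of [BNS13]. Large weights grow slowly, so normalization costs almost no privacy.

*Privacy.* Fix $a$, and let $Z(x)\ge1$ be the total weight. In passing from $x$ to a neighbor $x'$, a weight can increase in three ways.

- A zero weight becomes at most $\delta/L$. This happens for at most $L$ codewords.
- A positive weight below $\kappa'/L$ increases by at most $2\epsilon\kappa'/L$. This also happens for at most $L$ codewords.
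- Any other weight grows by a factor of at most $e^{\kappa'\epsilon}$.

Since $\delta\le\kappa'\epsilon$,
$$Z(x')\le e^{\kappa'\epsilon}Z(x)+3\kappa'\epsilon\le e^{4\kappa'\epsilon}Z(x).$$
The same holds with $x$ and $x'$ exchanged. The weight $Z_E$ of any set $E$ of outcomes satisfies $Z_E(x')\le e^{\epsilon_1}Z_E(x)+\delta$. Therefore
$$\frac{Z_E(x')}{Z(x')}\le e^{\epsilon_1+4\kappa'\epsilon}\frac{Z_E(x)}{Z(x)}+\delta=e^\epsilon\frac{Z_E(x)}{Z(x)}+\delta .$$

*Accuracy.* If $x$ is covered, some codeword in codebook $\mathcal A(x)$ has weight at least $20$. So $\mathcal B$ returns a listed codeword with overall probability at least $0.98\cdot20/21>0.9$. A listed codeword has score greater than $k-s^*\ge un-2r/\theta$. $\square$

### 4.2 Proof of Theorem 4.1

*Proof of part 1.* Let $u$ and $p_*$ be given by Lemma A.2(3) at $\theta_-$. Take $D=\lceil n/p_*\rceil$ and $d=\lceil p_*D\rceil$. Then
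$$p_*\le p\le(1+1/n)p_*<1,\qquad D\le4ne^{\theta_-}\le4ne^r,$$
so Lemma 4.2 applies.

Put $z=cr/\theta$. For a fixed codeword $y$ and uniform $X$, Markov's inequality gives
$$\Pr[\mathrm{sc}(X,y)\ge un-z]\le e^{-\theta_-(un-z)}\big(1+p(e^{\theta_-}-1)\big)^n\le e^{1+cr-nC(\theta_-)}. \tag{13}$$
The same event has probability at least $0.9$ for the pair $(X,Y)$. When it occurs, (13) bounds the $p$-value of the statistic $\mathrm{sc}(\cdot,Y)$ under the uniform null. Definition 1.1 also gives
$$I^{1/2}_\infty(X;Y)\ge nC(\theta_-)-cr-1+\ln0.4 .$$
By Lemma A.2(2), $C(\theta_-)\ge(1-\kappa)^2C(\theta)$. Halving $\kappa$ and increasing $c$ completes the proof. $\square$

*Proof of part 2.* Apply Lemma 4.2 with $D=2$, $d=1$ and $u=e^{\theta_-}/(1+e^{\theta_-})$. Codewords are now bit strings, the score counts agreements, and $r/\theta\le t$. $\square$

**Remark 4.3 (Correlated data).** The max-information bound of part 1 can also be attained by correlation alone. When $r<\ell$, the construction uses no leakage. When $r\ge\ell$, some message $a$ has probability at least $1/(10T)$ and conditional success probability at least $0.8$. The law $\mu$ of $X$ given $\mathcal A(X)=a$ has density at most $e^r$ against the uniform distribution. Under $\mu$, the bound (13) grows by a factor of at most $e^r$. So the single private algorithm $\mathcal B(\cdot,a)$ has max-information at least $(1-\kappa)nC(\theta)-O_\kappa(r)$ on $\mu$.

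## Appendix A: Probabilistic Tools

**Theorem A.1 ([LO00]; see [BLM13, Chapter 14]).** *Let $g\ge0$ be a bounded function of $n$ independent variables, let $\mathbb E_i$ average over the $i$th variable only, and let $\gamma\in(0,1]$. Then*
$$\mathbb Eg^{1+\gamma}-(\mathbb Eg)^{1+\gamma}\le\sum_{i=1}^n\mathbb E\big[\mathbb E_ig^{1+\gamma}-(\mathbb E_ig)^{1+\gamma}\big].$$

Taking $g=F^{1/(1+\gamma)}$ gives the subadditivity of $H$ used in Section 3.

**Lemma A.2.** *Let $\theta>0$.*

1. *Every random variable $\psi\in[0,\theta]$ satisfies $\mathbb E\psi+\ln\mathbb Ee^{-\psi}\le C(\theta)$.*
2. *The ratio $C(\theta)/\theta^2$ is nonincreasing and tends to $1/8$ as $\theta\to0$.*
3. *There are $u\in[1/2,1)$ and $p_*\in[e^{-\theta}/2,1/2)$ such that*
$$\frac u{1-u}=e^\theta\frac{p_*}{1-p_*}\qquad\text{and}\qquad\theta u-\ln\big(1+p_*(e^\theta-1)\big)=C(\theta).$$

*Proof.* (1) Let $v=\mathbb E\psi/\theta$. By convexity of the exponential, the left side is at most $\theta v+\ln(1-v+ve^{-\theta})$. This is concave in $v$. Its maximum is $C(\theta)$, attained at
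$$u=\frac1{1-e^{-\theta}}-\frac1\theta .$$

(2) With $z=\theta/2$, the classical expansions of $\coth$ and $\sinh$ give
$$C(\theta)=z\coth z-1+\ln\frac{\sinh z}z=\sum_{j\ge1}\Big(\frac{2z^2}{z^2+\pi^2j^2}+\ln\Big(1+\frac{z^2}{\pi^2j^2}\Big)\Big).$$
Each term is a concave function of $z^2$ that vanishes at zero. Their slopes at zero sum to $1/2$.

(3) Take $u$ as in part 1. The inequalities $\coth z\ge1/z$ and $e^\theta-1>\theta$ give $1/2\le u<1$. Put
$$p_*=\frac{ue^{-\theta}}{1-u+ue^{-\theta}}=\frac{u\theta}{e^\theta-1}.$$
The odds identity and the bound $p_*\ge e^{-\theta}/2$ are immediate. The bound $p_*<1/2$ rearranges to $\theta<\sinh\theta$. Finally, $1+p_*(e^\theta-1)=1/(1-u+ue^{-\theta})$, so the last identity follows from the maximization in part 1. $\square$

## Appendix B: Generalization, Including Compression Steps

**Corollary B.1 (Low-sensitivity queries).** *In the setting of Theorem 3.1, suppose that $X\sim P$. Let the transcript select a function $g_W:\mathcal X^n\to\mathbb R$ of sensitivity $1/n$. With probability at least $1-\beta_0-2\beta$,*
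$$\big|g_W(X)-\mathbb E_{X'\sim P}\,g_W(X')\big|\le(1+\kappa)\frac\theta4+O_\kappa\Big(\sqrt{\frac{r+\ln(1/\beta)}n}\Big).$$

*Proof.* Let $k$ be the bound of Theorem 3.1. If $X$ and $W$ were independent, McDiarmid's inequality would bound the probability of an error above $\sqrt{(k+\ln(2/\beta))/(2n)}$ by $\beta e^{-k}$. Now apply Definition 1.1 and $C(\theta)\le\theta^2/8$. $\square$

For $t/n\ll\theta\ll1$, the constant $1/4$ is optimal. This follows from Theorem 4.1(2), with the fraction of agreements as the query.

A *compression step* chooses an index $i$, as an arbitrary function of the data and the transcript, and reveals $(i,x_i)$.

**Corollary B.2 (Privacy, description length and compression together).** *Let the records be i.i.d. Interleave, in any order, an $(\epsilon,\delta)$-differentially private mechanism, $s$ compression steps, and steps as in Lemma 2.3 whose parameters sum to $(r',\beta_0)$. Put $r=r'+s\ln(2n)$, and assume (A) for $\kappa=1/2$. Let the transcript select a function $g_W:\mathcal X\to[0,1]$. With probability at least $1-\beta_0-3\beta$, its sample mean and population mean differ by*
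$$O\Big(\theta+\sqrt{\frac{r+\ln(1/\beta)}n}\Big).$$

*Proof.* Following [SZ20], draw $n$ pairs of independent records and a uniform string $S\in\{0,1\}^n$. The string selects one record from each pair to form $X$. The remaining records form $X'$.

Fix the pairs and treat $S$ as the dataset. The mechanism is $(\epsilon,\delta)$-private in $S$. Each compression step has at most $2n$ possible outputs. The other steps depend on $S$ only through $X$, so they keep their parameters. By Lemma 2.3 and Theorem 3.1, conditionally on the pairs,
$$I_\infty^{\beta_0+\beta}(S;W)\le k=O\big(n\theta^2+r+\ln(1/\beta)\big).$$

For a fixed $g$, the difference between its means on $X$ and $X'$ is an average of $n$ independent centered variables in $[-1,1]$. By Hoeffding's inequality and Definition 1.1, the difference for $g_W$ exceeds $\sqrt{2(k+\ln(2/\beta))/n}$ with probability at most $\beta_0+2\beta$.

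Finally, without the conditioning, $X'$ is independent of $(X,W)$. So, except with probability $\beta$, the mean of $g_W$ on $X'$ is within $\sqrt{\ln(2/\beta)/(2n)}$ of its population mean. $\square$
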